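# On the Largest Convergence Ball of Iterative Methods for Solving Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the derivative of an operator satisfies a center-Lipschitz condition with constant $L$ on a ball of radius $R$ about a simple solution. We determine the largest convergence radius of any deterministic method with an a priori cost bound in an infinite-dimensional real Hilbert space. It is an explicit function of $L$ and $R$, equal to $1/L$ when $R\ge\sqrt2/L$. For a general modulus of continuity, the radius is given by an extremal problem in the plane. When $R\ge 2/L$, an explicit averaging iteration attains every radius below $1/L$ and can be followed by a method of any order. For $R=2/L$ and initial error $(1-\delta)/L$, the least possible cost is exponential in a power of $1/\delta$. Finally, the whole ball of radius $R$ is attainable in every Banach space if and only if $R\le 2/(5L)$, the range already covered by Newton's method.

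**Keywords:** convergence ball; center-Lipschitz condition; Fréchet derivative; Newton method; Hilbert space; complexity

**MSC:** 65J15; 65H10; 65Y20

## 1. Introduction

Consider the equation
$$\Psi(x)=0,\tag{1}$$
where $\Psi:\Omega\subseteq X\to Y$ is continuously Fréchet differentiable, $X$ and $Y$ are real Banach spaces, and $\Omega$ is open. A local convergence theorem gives a ball about a solution $\xi$ from which a method is certain to converge. The basic example is Newton's method
$$x_{n+1}=x_n-\Psi'(x_n)^{-1}\Psi(x_n).\tag{2}$$
If $\Psi'(\xi)^{-1}\Psi'$ is $L$-Lipschitz, its radius is $2/(3L)$, by Rheinboldt [1] and Traub and Woźniakowski [2]. Interpolatory iterations are treated in [3], and weaker continuity conditions in [4,5]. If the Lipschitz inequality is assumed only between $x$ and $\xi$, the standard estimate gives $2/(5L)$.

Bate et al. [6] use this center-Lipschitz condition, with further conditions on $\Psi''$ and $\Psi'''$, to study the convergence ball of a high-order scheme of Cordero et al. [7]. Their aim is to make the scheme more widely applicable. This leads to the question of how large a ball the center condition can support when the method is free to vary. Limits on the order of arbitrary methods [8] and on the use of higher derivatives for fixed points [9] have recently been established. We know of no corresponding determination of the radius.

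One limit is evident. Both zeros of $x^2-1$ satisfy the condition with $L=1$, so the radius cannot exceed $1/L$. In a fixed dimension, this limit can be approached by searching a grid. A local convergence theorem, however, must give bounds that do not depend on the dimension, and the method does not know $\Psi'(\xi)$.

Let the center condition hold on a ball of radius $R$. For deterministic methods with an a priori cost bound, we prove the following.

(i) In infinite-dimensional Hilbert spaces, we find the largest radius for every $R$ and every continuous, strictly increasing modulus (Theorem 1). In the center-Lipschitz case it has a closed form (Corollary 1).

(ii) In that case, if $R\ge2/L$, an explicit iteration attains every radius below $1/L$. High order therefore need not reduce the ball (Theorem 2).

(iii) The worst-case cost of that iteration grows exponentially near the edge of the ball. For $R=2/L$, so does the cost of every method (Theorem 3).

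(iv) In general Banach spaces, no method improves on Newton's radius if the condition is assumed only on the ball of starting points. The radius $1/L$ can be out of reach even when $R$ is large (Theorem 4).

Section 2 contains the definitions, Section 3 the results and proofs, Section 4 the examples, and Section 5 the conclusions.

## 2. Preliminary Concepts

Let $\mathcal O(\xi,R)$ denote the open ball with center $\xi$ and radius $R$, where $0<R<\infty$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\omega(0)=0$. Put $\bar\omega(t)=\int_0^1\omega(\tau t)\,d\tau$. We use two conditions.

$(C_1)$ $\Psi(\xi)=0$, the operator $\Psi'(\xi)$ has a bounded inverse, and $\mathcal O(\xi,R)\subseteq\Omega$.

$(C_2)$ $\|\Psi'(\xi)^{-1}(\Psi'(x)-\Psi'(\xi))\|\le\omega(\|x-\xi\|)$ for all $x\in\mathcal O(\xi,R)$.

The center-Lipschitz case is $\omega(t)=Lt$. Since $Y$ is isomorphic to $X$, we take $Y=X$. Write $F=\Psi'(\xi)^{-1}\Psi$. The mean value theorem gives, for $x,y\in\mathcal O(\xi,R)$,
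$$\|F(x)-F(y)-(x-y)\|\le\|x-y\|\int_0^1\omega(\|y+\tau(x-y)-\xi\|)\,d\tau.\tag{3}$$
If $s=\|x_n-\xi\|<R$ and $\omega(s)<1$, method (2) consequently satisfies
$$\|x_{n+1}-\xi\|\le\frac{\omega(s)+\bar\omega(s)}{1-\omega(s)}\,s.\tag{4}$$

**Definition 1.** A *method* starts from $x_0$ and chooses evaluation points successively. Each evaluation returns $\Psi$ and all its existing derivatives at the point, or reports that the point is outside $\Omega$. The points and the output are arbitrary deterministic functions of $x_0$ and the earlier answers.

**Definition 2.** A number $r<R$ is *attainable* in $X$ if, for each $\varepsilon>0$, there are a method and an integer $N$ with the following property. Whenever $(C_1)$ and $(C_2)$ hold and $\|x_0-\xi\|\le r$, the method makes at most $N$ evaluations and returns a point within $\varepsilon$ of $\xi$. The supremum of the attainable numbers is denoted by $r_X$.

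Next, let $Z$ be a normed plane and $\Delta=\{z\in Z:\|z\|\le R\}$. Let $d(z,z')$ be the infimum of the arc-length integrals of $\omega(\|\cdot\|)$ over polygonal paths from $z$ to $z'$ in $\Delta$. Thus $d(0,z)=\|z\|\,\bar\omega(\|z\|)$. A *chord at distance* $s\in(0,R)$ is a set $\{z\in\Delta:\phi(z)=s\}$, where $\phi$ is a linear functional of norm one.

**Definition 3.** A chord is a *barrier* if some linear functional $\ell$ of norm one satisfies
$$|\ell(z)|\le d(0,z),\qquad|\ell(z-z')|\le d(z,z')\tag{5}$$
for all $z,z'$ on the chord.

Taking $\|z\|=s$ and letting $z'\to z$, we obtain
$$\|\ell|_{\ker\phi}\|\le\omega(s).\tag{6}$$

**Lemma 1** (McShane [10]). *A real-valued 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space.*

Hence (5) says exactly that $\ell$ agrees on the chord with a function $\nu:\Delta\to\mathbb R$ that vanishes at $0$ and is 1-Lipschitz for $d$.

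## 3. Main Results

Put $r_\omega=\sup\{t:\omega(t)<1\}$. Let $s^*$ be the infimum of the distances of the barriers in the Euclidean plane, with $s^*=R$ if there are none. We first show that a barrier hides the solution from every method.

**Proposition 1.** *Let $\{\phi=s_0\}$ be a barrier in $Z$ with $\|\ell|_{\ker\phi}\|<1$. Suppose that there are linear contractions $P_i:X\to Z$ and linear isometries $T_i:Z\to X$, $i\ge1$, such that $P_iT_i=I$, the $T_i$ coincide on $\ker\phi$, and $\phi(P_ix)\to0$ for every $x\in X$. Then $r_X\le s_0$.*

**Proof.** Fix $s\in(s_0,R)$. By the Hahn–Banach theorem and (6), some functional $\psi=\ell-c\phi$ satisfies $\|\psi\|<1$ and $\|\psi\|\le\omega(s_0)$. In particular, $c\ne0$. The affine function $\alpha=\psi+cs$ equals $\ell$ on the line $\phi=s$.

We construct a smooth $\nu:Z\to\mathbb R$ that vanishes near $0$, equals $\alpha$ on a strip $|\phi-s|<\eta$, and satisfies $\|\nu'(z)\|\le\omega(\|z\|)$ on $\Delta$.

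Take $\nu_0$ from Lemma 1, put $\lambda=s/s_0$, and define $\nu_1(z)=\lambda\nu_0(z/\lambda)$ on $\lambda\Delta$. Then $\nu_1=\alpha$ where $\phi=s$, and $\|\nu_1'(z)\|\le\omega(\|z\|/\lambda)$ almost everywhere. Choose $s_0<s_1<s_2<s$ and a Lipschitz function $\chi:Z\to[0,1]$ that equals $0$ for $\|z\|\le s_1$ and $1$ for $\|z\|\ge s_2$. With $S(t)=\operatorname{sgn}(t)\max\{|t|-\varepsilon,0\}$, put
$$\nu_2=(1-\chi)\,S(\nu_1)+\chi\,\big(\alpha+S(\nu_1-\alpha)\big).$$
The two functions being combined are both within $\varepsilon$ of $\nu_1$. Thus, almost everywhere, $\|\nu_2'(z)\|$ is at most $\omega(\|z\|/\lambda)$ for $\|z\|<s_1$, and at most $\max\{\omega(\|z\|/\lambda),\omega(s_0)\}+O(\varepsilon)$ elsewhere.

For small $\varepsilon$, these bounds lie below $\omega(\|z\|)$ by a positive margin outside any neighborhood of $0$. Also, $\nu_2=0$ near $0$ and $\nu_2=\alpha$ near the line. Convolution with a narrow even mollifier preserves these properties on a neighborhood of $\Delta$. Joining the result smoothly to $\alpha$ outside $\Delta$ gives $\nu$.

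Choose $u,b\in Z$ with $\phi(u)=\|u\|=s$ and $\ell(b)=\|b\|=1$. Put $x_0=0$, $\xi_i=-T_iu$, and
$$F_i(x)=x-\xi_i-\nu(P_i(x-\xi_i))\,T_ib.$$
The operators $Jz=z-\psi(z)b$ and $J_ix=x-\psi(P_ix)T_ib$ are invertible, and $J_iT_i=T_iJ$. The map $\Psi_i=J_i^{-1}F_i$ satisfies $(C_1)$ and $(C_2)$ at $\xi_i$.

Since $\ell J=c\phi$, the vector $q=J^{-1}(u-\ell(u)b)$ belongs to $\ker\phi$. On the slab $|\phi(P_ix)|<\eta$ we have $F_i(x)=J_ix+T_i(u-\ell(u)b)$. Therefore $\Psi_i(x)=x+T_1q$ on that slab.

Run any method for $N$ evaluations on $x\mapsto x+T_1q$, and let $\hat x$ be its output. For large $i$, all evaluation points lie in the slab, so the output for $\Psi_i$ is also $\hat x$. But
$$\|\hat x-\xi_i\|\ge\phi(P_i(\hat x-\xi_i))\to s.$$
Hence $s$ is not attainable. $\square$

In Hilbert spaces, the only other obstruction is the loss of invertibility of $\Psi'$.

**Theorem 1.** *If $X$ is an infinite-dimensional real Hilbert space, then*
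$$r_X=\min\{r_\omega,s^*\}.$$
*Every smaller radius is attainable in all real Hilbert spaces, using one evaluation of $\Psi'$ and a number of values of $\Psi$ that does not depend on the space.*

**Proof.** *Step 1: the upper bound.* Suppose that $s<R$ and $\omega(s)>1$. We use a resisting oracle, as in [11]. Let $x_0=0$. Fix a unit vector $f$ and a linear isometry $V:X\to f^\perp$. Answer each evaluation at $y$ with the value $Vy+sf$ and zero derivatives.

After the method stops, choose a unit vector $e$ orthogonal to the evaluation points and the output. Put $\xi=-se$. Choose an orthogonal operator $A$ that agrees with $V$ on the evaluation points and has $Ae=f$.

Let $\kappa$ be the identity outside small disjoint balls about these points. In the ball about $y$, put $\kappa(x)=y+\chi(\|x-y\|)(x-y)$. Here $\chi$ is smooth, equals $0$ near $0$ and $1$ near the radius of the ball, and satisfies $0\le t\chi'(t)\le1$. Then $\|\kappa'-I\|\le1$. Since $\|y-\xi\|\ge s$, the map $\Psi(x)=A(\kappa(x)-\xi)$ satisfies $(C_1)$ and $(C_2)$ when the balls are small enough. It gives the stated answers, and the output has error at least $s$. Thus $r_X\le r_\omega$.

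Now let $\{z_1=s_0\}$ be a Euclidean barrier with $s_0<r_\omega$. By (6), Proposition 1 applies with
$$P_ix=(\langle x,f_i\rangle,\langle x,f_0\rangle),\qquad T_i=P_i^*,$$
where $f_0,f_1,\dots$ are orthonormal. Together these arguments give $r_X\le\min\{r_\omega,s^*\}$.

*Step 2: a method.* Let $r<\min\{r_\omega,s^*\}$, and translate so that $x_0=0$. Fix vectors $c^{(k)}\in\mathbb Q^k$, $k\ge0$, such that every finitely supported rational sequence occurs among them, up to trailing zeros. Define
$$y_k=\sum_{j<k}c^{(k)}_jw_j,\qquad w_k=\Psi'(0)^{-1}\Psi(y_k).$$
Replace $w_k$ by $0$ if it is undefined or its norm exceeds $R(1+\omega(R))/(1-\omega(r))$. With $J=F'(0)$, we then have
$$\|J-I\|\le\omega(r)<1,\qquad F(y_k)=Jw_k\quad\text{whenever }\|y_k-\xi\|<R.\tag{7}$$
After computing $w_0,\dots,w_{N-1}$, select any problem that satisfies $(C_1)$ and $(C_2)$, has $\|\xi\|\le r$, and produces the same vectors. Output its solution $\xi$.

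Suppose that no $N$ gives accuracy $\varepsilon$ in all Hilbert spaces. For each $N$ there are then two such problems with the same first $N$ vectors, whose solutions are more than $\varepsilon$ apart. Take an ultraproduct of the underlying spaces along a free ultrafilter [12]. This is the Hilbert space of bounded sequences, modulo null sequences, with the limiting inner product.

The maps $F$ are uniformly Lipschitz on their balls, and each $w_k$ is uniformly bounded. We therefore obtain common sequences $y_k,w_k$ and two triples $(\xi_i,F_i,J_i)$ satisfying (3) and (7), with
$$F_i(\xi_i)=0,\qquad\|\xi_i\|\le r,\qquad\xi_1\ne\xi_2.$$
The $y_k$ are dense in the closed span $W$ of the $w_k$.

*Step 3: both solutions belong to $W$.* Suppose that $\xi_i\notin W$. Let $\xi_i+e$ be its projection onto $W$. Then $e\perp W$ and $0<\|e\|\le r$. Since $J_i$ is coercive, the Lax–Milgram lemma gives $u\in W$ such that
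$$\langle J_iw,e+u\rangle=0\qquad(w\in W).$$
Put $n=(e+u)/\|e+u\|$ and $h(z)=\langle F_i(\xi_i+z),n\rangle$. By (7) and density,
$$h(e+\tau u)=0\qquad\text{whenever }\|e+\tau u\|<R.\tag{8}$$
The function $\nu(z)=\langle z,n\rangle-h(z)$ vanishes at $0$. By (3), its change along a segment is at most the integral of $\omega(\|\cdot\|)$ along that segment.

If $u=0$, this gives $h(e)\ge(1-\omega(r))\|e\|>0$, contrary to (8). If $u\ne0$, then (8) gives a barrier at distance $\|e\|<s^*$ in the plane spanned by $e$ and $u$. Both cases are impossible.

*Step 4: the solutions coincide.* Put $e=(\xi_2-\xi_1)/2\in W$, so that $0<\|e\|\le r$. For $0\le\theta\le1$, the Lax–Milgram lemma gives a unique $u_\theta\in W$ with
$$(1-\theta)\langle J_1w,u_\theta+e\rangle+\theta\langle J_2w,u_\theta-e\rangle=0\qquad(w\in W).$$
It depends continuously on $\theta$, with $u_0=-e$ and $u_1=e$. Choose $\theta$ such that $u=u_\theta$ is orthogonal to $e$.

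Let $\Sigma$ be the reflection in $e^\perp$, define $n$ as before, and put
$$h(z)=(1-\theta)\langle F_1(\xi_1+z),n\rangle+\theta\langle F_2(\xi_2+\Sigma z),\Sigma n\rangle.$$
For $z=e+\tau u$, the points $\xi_1+z$ and $\xi_2+\Sigma z$ coincide and belong to $W$. Hence (8) holds again. The function $\langle z,n\rangle-h(z)$ has the same properties as $\nu$ in Step 3, and the same contradiction follows. $\square$

**Corollary 1.** *If $X$ is an infinite-dimensional real Hilbert space and $\omega(t)=Lt$, then $r_X=\varrho(LR)/L$, where*
$$\varrho(t)=\begin{cases}t,&0<t\le2/\sqrt5,\\[1mm]\dfrac{t^2}{2\sqrt{1+t^2-t\sqrt{4-t^2}}},&2/\sqrt5\le t\le\sqrt2,\\[3mm]1,&t\ge\sqrt2.\end{cases}$$

**Proof.** Scale so that $L=1$, and consider the chord $z_1=s<\min\{R,1\}$. By symmetry, we may take $\ell(z)=z_1\cos\alpha+z_2\sin\alpha$ with $0\le\alpha\le\pi/2$.

The gradient of $z_1z_2$ has norm $\|z\|$, so $d(z,z')\ge s|z_2-z_2'|$ on the chord. Together with (6), this shows that the second condition in (5) is equivalent to $\sin\alpha\le s$.

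Put $\beta=\arccos(s/R)$. In terms of the polar angle $\vartheta$, the first condition in (5) is
$$\cos\alpha+\cos(\alpha-2\vartheta)\le s\qquad(0\le\vartheta\le\beta).$$
The left side increases up to $\vartheta=\alpha/2$, where it exceeds $s$. The condition is therefore equivalent to $2\beta<\alpha$ and $\cos(\alpha-\beta)\le R/2$.

The first inequality forces $R<\sqrt2$. For such $R$, the two inequalities together are equivalent to $\alpha-\beta\ge\arccos(R/2)$. Taking $\alpha=\arcsin s$, we find that the chord is a barrier exactly when $R<\sqrt2$ and
$$\arcsin s+\arcsin(s/R)+\arcsin(R/2)\ge\pi.$$
This has a solution $s<\min\{R,1\}$ exactly when $2/\sqrt5<R<\sqrt2$. At equality, the three angles belong to a triangle with sides $s$, $s/R$ and $R/2$. The law of cosines gives the formula. $\square$

The constant $2/\sqrt5$ also occurs as MacGregor's radius of starlikeness [13] for normalized analytic functions with $|f'-1|<1$.

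The method in Theorem 1 is an existence construction. We now give an explicit one for $\omega(t)=Lt$. Suppose that $\|x_n-\xi\|\le r_n<1/L$, and put
$$\delta_n=1-Lr_n,\qquad\gamma=\tfrac12\sqrt{\delta_n},\qquad(1-z)^{-\gamma}=\sum_{j\ge0}a_jz^j.$$
For $k=0,1,\dots$, compute
$$v_k=\sum_{j<k}a_{k-j}w_j,\qquad y_k=x_n-r_n\frac{v_k}{\|v_k\|},\qquad w_k=\Psi'(x_n)^{-1}\Psi(y_k),\tag{9}$$
with $y_k=x_n$ if $v_k=0$. Stop at the first $K\ge1$ for which $\|K^{-1}\sum_{k<K}w_k\|\le\frac12Lr_n^2\delta_n$, and set
$$x_{n+1}=\frac1K\sum_{k<K}y_k,\qquad r_{n+1}=Lr_n^2.\tag{10}$$

Driving an average to zero by successive opposing choices is Blackwell's idea [14]. His equal weights must be changed here because $F'(x_n)$ is unknown and nonsymmetric. We use the weights of fractional integration [15] and a Fourier multiplier argument of the kind used in [16]. Averaging over many time scales has a related role in [17].

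**Theorem 2.** *Let $X$ be a real Hilbert space, and assume $(C_1)$ and $(C_2)$ with $\omega(t)=Lt$ and $R\ge2/L$. If $0<r_0<1/L$ and $\|x_0-\xi\|\le r_0$, then (9)–(10) is well defined and*
$$\|x_n-\xi\|\le L^{-1}(Lr_0)^{2^n}.$$
*Stage $n$ uses one derivative and at most*
$$\left\lceil2\left(\frac{128}{(Lr_n)^2\delta_n^4}\right)^{4/\sqrt{\delta_n}}\right\rceil\tag{11}$$
*values of $\Psi$.*

**Proof.** Scale so that $L=1$. Assume inductively that $\|x_n-\xi\|\le r_n$, and drop the index $n$. Put $J=F'(x)$. Then $\|J-I\|\le r$, $Jw_k=F(y_k)$, and $\|y_k-\xi\|\le2r<2$. By (3),
$$\|F(y)-(y-\xi)\|\le\tfrac12\|y-\xi\|^2.\tag{12}$$
In particular, $\|Jw_k\|\le4r$ and $\|w_k\|\le4r/\delta$.

For a unit vector $u$, put $\tau=\langle x-\xi,u\rangle\ge-r$. Then (12) gives
$$\langle F(x+ru),u\rangle\ge r+\tau-\tfrac12(2r^2+2r\tau)=(1-r)(r+\tau)\ge0.$$
Hence $\langle Jw_k,v_k\rangle\le0$ for all $k$.

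Complexify $X$, and put $w(z)=\sum_{k<K}w_kz^k$ and $a(z)=(1-z)^{-\gamma}$. The following integrals use normalized measure on the unit circle. There $|\arg a|\le\gamma\pi/2$, and $\cos(\gamma\pi/2)-r\ge\delta/2$. Parseval's identity yields
$$\frac{16Kr^2}{\delta}\ge\sum_{k<K}\langle Jw_k,w_k+v_k\rangle=\int\operatorname{Re}\langle Jw,aw\rangle\ge\frac\delta2\int|a|\,\|w\|^2.$$
The polynomial $H(z)=\sum_{k<K}z^k$ satisfies $\int|H|^2=K$ and $\int|1-z|^2|H|^2=2$. By Hölder's inequality, $\int|a|^{-1}|H|^2\le K(2/K)^{\gamma/2}$. Since $\sum_{k<K}w_k=\int w\bar H$, the Cauchy–Schwarz inequality gives
$$\Big\|\frac1K\sum_{k<K}w_k\Big\|^2\le\frac{32r^2}{\delta^2}\Big(\frac2K\Big)^{\gamma/2}.$$
The stopping test is therefore met within (11) evaluations.

At that point, the mean of the $F(y_k)$ has norm at most $(1+r)r^2\delta/2=r^2(1-r^2)/2$. Let $\bar y$ be the mean of the $y_k$, and put $s=\|\bar y-\xi\|$ and $b=\|\bar y-x\|$. The mean of $\|y_k-\xi\|^2$ is at most $s^2+r^2-b^2$. Averaging (12), we obtain
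$$2s\le r^2(1-r^2)+s^2+r^2-b^2,$$
that is,
$$(1-s)^2\ge(1-r^2)^2+b^2.$$
Since $s-1\le r+b-1<b$, it follows that $1-s\ge1-r^2$. Thus $s\le r^2$, which completes the induction. $\square$

**Remark 1.** Suppose that another method converges with order $p$ from $\mathcal O(\xi,\varepsilon)$. Switching to it once $r_n<\varepsilon$ gives order $p$ from the ball of radius $r_0$. The added cost depends only on $Lr_0$ and $L\varepsilon$, so the efficiency index is unchanged. Conditions on higher derivatives affect the switching time but not the radius.

The bound (11) is very large near the edge of the ball. We next show that exponential growth is unavoidable. Take $X=\ell_2$, $\omega(t)=Lt$ and $R=2/L$. Let $N(\delta)$ be the least number of evaluations that guarantees error at most $1/(3L)$ whenever $\|x_0-\xi\|\le(1-\delta)/L$. By scaling, it does not depend on $L$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all sufficiently small $\delta>0$,*
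$$\exp\big(\delta^{-1/40}\big)\le N(\delta)\le\exp\big(C\delta^{-1/2}\log(1/\delta)\big).$$

**Proof.** The upper bound follows from $O(\log(1/\delta))$ stages of Theorem 2. For the lower bound, let $D$ be a large integer, $K=2^D$, and $\beta=\frac12-\frac1D$. All implied constants are absolute.

*Step 1: a chain of subspaces.* Regard the real space $U=\ell_2(\mathbb Z)$ as a space of Fourier series $t=\sum t_jz^j$. Put $U_k=\{t:t_j=0\text{ for }j\ge k\}$. Let $B$ be multiplication by the Fisher–Hartwig symbol $(1-\bar z)^\beta(1-z)^{-\beta}$ (see [18]). This symbol has modulus one and argument in $[-\beta\pi,\beta\pi]$. Thus $B$ is orthogonal and $\langle Bt,t\rangle\ge3\|t\|^2/D$.

Define
$$q_k=z^k(1-z)^{-\beta},\qquad a=(1-\bar z)^\beta\sum_{j=0}^{K-1}z^j.$$
Then $q_k\perp U_k$ and $B^{-1}q_k=z^k(1-\bar z)^{-\beta}\in U_{k+1}$. Moreover, $\langle a,q_k\rangle=1$ for $0\le k<K$. Integration on the circle gives
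$$\|q_k\|^2=O\Big(\frac1{1-2\beta}\Big)=O(D),\qquad\|a\|^2=O\Big(\frac{K^{1-2\beta}}{1-2\beta}\Big)=O(D).$$

For $t\ne0$, draw $m=D^5$ independent indices $j_1,\dots,j_m$ with probabilities $t_j^2/\|t\|^2$. Put $k^*=\max\{0,j_1+1,\dots,j_m+1\}$ and $q(t)=\mathbb E\,q_{k^*}$. A further independent index is at least $k^*$ with probability at most $1/(m+1)$. Hence $\mathbb E\operatorname{dist}(t,U_{k^*})^2\le\|t\|^2/m$, and
$$|\langle q(t),t\rangle|\le\|q_0\|\,\|t\|/\sqrt m.$$
The map $q$ is smooth away from $0$, because $\|t\|^{2m}q(t)$ is a continuous homogeneous polynomial. For unit vectors $t,t'$, the laws of one index differ in total variation by at most $\|t-t'\|$. Therefore $q$ is $2m\|q_0\|$-Lipschitz on the unit sphere.

Put $M(t)=Bt-\langle a,Bt\rangle q(t)$ and $M(0)=0$. This map is homogeneous of degree one, is $O(D^6)$-Lipschitz, and satisfies $\langle M(t),t\rangle\ge2\|t\|^2/D$. Since $k^*\le k$ when $t\in U_k$,
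$$\langle a,M(t)\rangle=0,\qquad B^{-1}M(t)\in U_{k+1}\qquad(t\in U_k,\ 0\le k<K).\tag{13}$$

*Step 2: a derivative estimate.* Identify $X$ with $\mathbb R\oplus U$, and define
$$J(\sigma,t)=\big(\tfrac12\sigma+D^{-20}\langle a,Bt\rangle,\ D^{-37}Bt\big),\qquad E=J-I,\qquad s=1-2D^{-38}.$$
Then
$$\|E(\sigma,t)\|^2\le\tfrac12\sigma^2+\big(1-6D^{-38}+O(D^{-39})\big)\|t\|^2,$$
so $\|E\|\le s$. Also, $\|E^{-1}\|\le3$ and $\|J|_U\|=O(D^{-19})$. Consequently, the map $\tilde M=-E^{-1}M=M-E^{-1}JM$ is $O(D^6)$-Lipschitz and satisfies $\langle\tilde M(t),t\rangle\ge\|t\|^2/D$.

Define the $C^1$ maps
$$g(t)=t-D^{-14}\|t\|^2\tilde M(t),\qquad\Theta(\sigma,t)=\big(\sigma g(t),D^{-8}\sigma^3\big)\in X\oplus\mathbb R.$$
We claim that
$$\|\Theta'(x)\|\le\|x\|\qquad(\|x\|<2).\tag{14}$$
By continuity, it suffices to take $x=(\sigma,\rho u)$ with $\rho>0$ and $\|u\|=1$. Write a direction as $\dot x=(\dot\sigma,\dot\rho u+v)$ with $v\perp u$, and put
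$$A_1=\rho\dot\sigma+\sigma\dot\rho,\qquad A_2=\sigma\dot\sigma-\rho\dot\rho,\qquad Q=|A_2|+\|v\|.$$
Then $\|x\|^2\|\dot x\|^2=A_1^2+A_2^2+(\sigma^2+\rho^2)\|v\|^2$. The derivative of $\sigma g(t)$ in this direction is
$$A_1u+\sigma v-D^{-14}\rho^2\big[(A_1+2\sigma\dot\rho)\tilde M(u)+\sigma\tilde M'(u)v\big].$$
Since $\dot\rho=(\sigma A_1-\rho A_2)/\|x\|^2$, the bracket equals $\lambda A_1\tilde M(u)+O(D^6Q)$ for some $\lambda\in[1,3]$. The square of the derivative of $D^{-8}\sigma^3$ is at most $9D^{-16}(\rho A_1+\sigma A_2)^2$. Expanding and using $|\sigma|,\rho<2$, we find that $\|\Theta'(x)\dot x\|^2-\|x\|^2\|\dot x\|^2$ is at most
$$\rho^2\Big[-\tfrac1{16}Q^2-2D^{-15}A_1^2+O(D^{-8})\big(|A_1|Q+Q^2\big)+O(D^{-16})A_1^2\Big].$$
This is nonpositive for large $D$, which proves (14).

*Step 3: the equation.* Put $c=s^2D^{-17}E^{-1}q_0$, so that $\|c\|=o(D^{-16})$. Let $\zeta=(-c,D^{-8}/2)$. Choose a smooth $f:\mathbb R\to\mathbb R$ with $f(0)=1$, $f=0$ on $[1,\infty)$, and $-2\le f'\le0$. Let $\Pi$ be the projection of $X\oplus\mathbb R$ onto $X$, and set
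$$\Gamma(\theta)=c+\Pi\Big(\theta+f\big(\langle\theta,\zeta\rangle/\|\zeta\|^2\big)\zeta\Big).$$
Then $\Gamma(0)=0$ and $\|\Gamma'\|\le1$. For large $D$, we also have $\Gamma(v,D^{-8}s^3)=v+c$ whenever $\|v\|\le3$.

On $\mathcal O(0,2)$, define
$$F(x)=x+s^{-1}E\,\Gamma(\Theta(x)).$$
Then $F(0)=0$, and (14) gives $\|F'(x)-I\|\le\|x\|$. On the hyperplane $\sigma=s$,
$$F(s,t)=Jt+(s,v),\qquad v=sD^{-17}q_0+D^{-14}\|t\|^2M(t).$$
If $t\in U_k$ and $0\le k<K$, then (13) gives $D^{17}\langle a,v\rangle=s$. Therefore
$$J^{-1}F(s,t)=t+D^{37}B^{-1}v\in U_{k+1}.\tag{15}$$

Put $L=1+D^{-38}$. Given finitely many points $y$ of this hyperplane in $\mathcal O(0,2)$, we can make $F$ affine with derivative $J$ near each $y$, without changing $F(y)$. To do so, replace $F(x)$ by
$$F(x)+\chi(\|x-y\|)\big(F(y)+J(x-y)-F(x)\big).$$
Here $\chi$ takes values in $[0,1]$, equals $1$ near $0$, has small support, and has $\sup|t\chi'(t)|$ small. The new derivative is a convex combination of $F'(x)$ and $J$, up to an arbitrarily small error. Since $\|E\|\le s\le\|y\|$, the modified map satisfies $\|F'(x)-I\|\le L\|x\|$.

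*Step 4: the resisting oracle.* Let $x_0=0$, and present the method with
$$\Psi(x)=V^{-1}J^{-1}F\big((s,0)+Vx\big).$$
The orthogonal operator $V$ is chosen as the method runs.

After $k<K$ evaluations, suppose that $V$ is defined on a finite-dimensional subspace and maps it into $U_k$. Since $U_k$ is infinite-dimensional, we can extend $V$ isometrically to the next evaluation point $y$, with $Vy\in U_k$. If $s^2+\|y\|^2\ge4$, report that $y$ is outside the domain. Otherwise, (15) allows us to extend $V$, with range in $U_{k+1}$, so that its range contains $J^{-1}F(s,Vy)$. Return the preimage of this vector, with first derivative $I$ and all higher derivatives zero.

After at most $K$ evaluations, extend $V$ so that it maps the output into $U$, and then extend it to an orthogonal operator. Modify $F$ near the images of the evaluation points as in Step 3. The resulting $\Psi$ gives the stated answers and satisfies $(C_1)$ and $(C_2)$ with $R=2/L$.

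Its solution $\xi=-V^{-1}(s,0)$ is orthogonal to the output, and $\|\xi\|=s\le(1-D^{-38})/L$. The error is thus at least $s>1/(3L)$. Taking $D=\lfloor\delta^{-1/38}\rfloor$ gives $N(\delta)>2^D$, which proves the lower bound. $\square$

The last result concerns general Banach spaces.

**Theorem 4.**

*(i) The equality $r_X=R$ holds in every real Banach space $X$ if and only if*
$$2\omega(R)+\bar\omega(R)\le1.\tag{16}$$
*For $\omega(t)=Lt$, this means $R\le2/(5L)$. Under (16), Newton's method attains every $r<R$.*

*(ii) There is a real Banach space $X$ such that $r_X\le3/(4L)$ for $\omega(t)=Lt$ and every $R$.*

**Proof.** Under (16), estimate (4) is a uniform contraction on every smaller ball. This proves sufficiency in (i).

For the remaining claims, we first construct a space to which Proposition 1 applies. Given $Z$ and $\phi$, choose a norm-one projection $\pi$ onto $\ker\phi$ and a vector $k\in\ker\pi$ with $\phi(k)=1$. Let $X=\ker\phi\oplus c_0$, with norm
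$$\|(z,u)\|=\sup_i\|z+u_ik\|.$$
The maps $P_i(z,u)=z+u_ik$ and $T_iz=(\pi z,\phi(z)e_i)$ have the required properties.

Take $Z=\mathbb R^2$ with the $\ell_1$ norm, and put
$$\phi(z)=z_1+bz_2,\qquad\ell(z)=az_1+z_2,\qquad0<b<1,\quad0\le a\le1.$$
Both functionals have norm one, and $\|\ell|_{\ker\phi}\|=(1-ab)/(1+b)<1$.

If (16) fails, we can choose $a<\bar\omega(R)$ and $b$ such that $(1-ab)/(1+b)<\omega(R)$. As $s\uparrow R$, the chord $\{\phi=s\}$ shrinks to the point $(R,0)$. At that point, $\ell=aR<R\bar\omega(R)$. On a sufficiently short chord we also have
$$d(z,z')\ge\omega(s-\|z-z'\|)\,\|z-z'\|.$$
Thus (5) holds for $s$ close to $R$, and Proposition 1 gives $r_X<R$.

For (ii), scale so that $L=1$ and assume $R>3/4$. Take $a=0$, $b=1/3$ and $s=3/4$. The points of the chord are $z=(\frac34-t,3t)$, and they satisfy $\|z\|\ge\frac34+2|t|$. Hence $|\ell(z)|=3|t|\le\|z\|^2/2$.

For two such points, put $\tau=|t-t'|$, so that $\|z-z'\|=4\tau$. Integrating over the first and last arcs of length $2\tau$ of any connecting path gives
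$$d(z,z')\ge2\tau(\|z\|+\|z'\|)-4\tau^2\ge3\tau=|\ell(z-z')|.$$
The chord is a barrier, and Proposition 1 completes the proof. $\square$

## 4. Examples

**Example 1.** Corollary 1 gives the following radii in an infinite-dimensional Hilbert space. For each listed value of $LR$, estimate (4) gives only $0.4/L$.

| $LR$ | $0.8$ | $1$ | $1.1$ | $1.2$ | $\ge\sqrt2$ |
|---|---|---|---|---|---|
| $Lr_X$ | $0.8$ | $0.9659$ | $0.9911$ | $0.9985$ | $1$ |

**Example 2.** Consider the system from Example 2 of [6],
$$\Psi(\alpha)=\Big(\tfrac13\sin\alpha_1,\ \tfrac1{15}\alpha_2^2+\tfrac13\alpha_2,\ \tfrac13\alpha_3\Big),\qquad\xi=0,$$
now with the Euclidean norm. We have
$$\|\Psi'(0)^{-1}(\Psi'(\alpha)-\Psi'(0))\|=\max\{1-\cos\alpha_1,\tfrac25|\alpha_2|\}\le\tfrac34\|\alpha\|$$
on all of $\mathbb R^3$. By Theorem 2, method (9)–(10) converges to $0$ whenever $\|x_0\|\le r_0<4/3$.

Newton's method does not converge throughout this ball. If $t\approx1.1656$ solves $\tan t=2t$, it cycles between $(t,0,0)$ and $(-t,0,0)$.

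## 5. Conclusions

For deterministic methods with an a priori cost bound, we have determined the largest convergence ball under a center condition in infinite-dimensional real Hilbert spaces. In the center-Lipschitz case with $R\ge2/L$, an explicit iteration attains every radius below $1/L$ and can be combined with any order of convergence. Its worst-case cost is far too large for routine computation, but Theorem 3 shows that exponential growth near the edge is part of the problem. In general Banach spaces, Newton's radius cannot be improved when the condition is assumed only on the ball of starting points.

Two questions remain open. The best exponent of $1/\delta$ in Theorem 3 lies between $1/40$ and $1/2$. For large $R$, the best radius valid in all Banach spaces lies between $2/(5L)$ and $3/(4L)$.
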